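# A sharp threshold for pose estimation on high-dimensional orthogonal groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the template approach to target recognition, a known template is rotated, projected and observed in Gaussian noise. We determine when the rotation can be estimated in a high-dimensional version of this model. The template consists of a fixed number \(m\) of independent Gaussian quadratic forms on \(\mathbb R^n\), and the pose is uniform on \(\mathrm{SO}(n)\). The sensor keeps \(r\) coordinates, with \(r/n\to\alpha\in(0,1]\), and its \(j\)th channel has a fixed correlation \(\rho_j\in(0,1)\) with the noiseless image. Put \(\Lambda=\alpha\sum_j\rho_j^2\). If \(\Lambda<1\), no estimator is asymptotically correlated with the viewing frame, even up to sign, and no test recognizes the template with vanishing error. If \(\Lambda>1\), an algorithm using \(O(n^3\log^2 n)\) arithmetic operations recognizes the template and estimates the frame with limiting squared correlation \(1-1/\Lambda\). Thus the statistical and computational thresholds coincide. The lower bound rests on an exponential inequality, with the best leading constant, for traces of a corner of a random rotation.

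*MSC:* primary 62F15; 60B20; secondary 62H35; 30H10

*Keywords:* Pose estimation; Hilbert–Schmidt bound; Phase transition; Truncated orthogonal matrices; Wick polynomials

## 1. Introduction

A recognition system must decide whether an image shows a given object and, if so, from which direction. In pattern theory the object is represented by a template, its pose by a rotation, and the sensor by a projection followed by noise. Both decisions are then based on a posterior measure on the rotation group.

Srivastava et al. (2002) constructed a jump–diffusion process whose time averages converge to expectations under this posterior. They used it to compute the minimum mean squared error estimate of pose. The error of that estimate is the Hilbert–Schmidt bound of Grenander et al. (1998), and the recognition error was analyzed for small noise by Grenander et al. (2000). Two questions lie behind this work. How much noise and projection can be tolerated before the pose is lost? And when it is not lost, can it be found in reasonable time? An ergodic theorem answers neither.

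We answer both for random quadratic templates in high dimension. The template is a list \(T_1,\dots,T_m\) of independent Gaussian symmetric \(n\times n\) matrices, one for each channel of the sensor. The image consists of the \(r\times r\) matrices

\[
Y_j=\rho_j\,UT_jU^{T}+\sqrt{1-\rho_j^2}\;Z_j,\qquad j=1,\dots,m. \tag{1}
\]

Here \(U\) is formed by the first \(r\) rows of the unknown rotation, and the \(Z_j\) are noise. When \(r/n\to\alpha\in(0,1]\), with \(m\) and the \(\rho_j\in(0,1)\) fixed, the outcome is decided by

\[
\Lambda=\alpha\sum_{j=1}^m\rho_j^2. \tag{2}
\]

For \(\Lambda<1\), even exact knowledge of the posterior gives neither a correlated estimate of \(\pm U\) nor reliable recognition. For \(\Lambda>1\), both can be obtained from \(O(\log^2 n)\) matrix multiplications. The precise statement is Theorem 2.

The proof has two parts. Above the threshold, we correlate all matrix products of a given length in the template with the same products in the image. The resulting operator turns out to have rank one asymptotically. Below the threshold, we bound the second moment of the likelihood ratio. The projection is the main difficulty here: it leads to an integral over a corner of a random rotation, whose eigenvalues range over the unit disc. We control this integral by varying the number of discarded coordinates continuously and applying the following result. Let \(d\tau=\pi^{-1}(1-|z|^2)^{-2}\,dA(z)\) be hyperbolic area on the disc.

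**Theorem 1** (Kulikov, 2022). *If \(F\) has norm at most one in the Hardy space \(H^2\), then for every \(t>0\),*

\[
\tau\{z:\ |F(z)|^2(1-|z|^2)>t\}\le\max(1/t-1,\,0).
\]

The closest earlier thresholds concern finite groups. Romanov et al. (2021) found the threshold for matching a Gaussian template under cyclic shifts. If \(m=1\), \(r=n\) and \(U\) is a permutation, then (1) is Gaussian graph matching. Its statistical threshold is \(\rho^2\sim4n^{-1}\log n\) (Wu et al., 2022), and Ding and Li (2022) gave a polynomial-time algorithm for constant \(\rho\). We know of no earlier threshold for (1) with \(U\) a rotation, with or without projection.

Several of our tools come from elsewhere. Second moments are controlled through sub-Gaussian overlaps in Perry et al. (2018) and are used to rule out estimation in Banks et al. (2018). Kunisky et al. (2024) study inference through orthogonal invariants. For \(r=n\), the unitary analogue of our second moment is a gauge theory partition function, whose divergence at the corresponding point was found by Sundborg (2000) and Aharony et al. (2004). The algorithm is modeled on the path counts used for community detection (Massoulié, 2014; Hopkins and Steurer, 2017; Bordenave et al., 2018). It uses the Wick products of Bożejko et al. (1997) and a diagram count in the spirit of Feldheim and Sodin (2010). The limit \(1-1/\Lambda\) has the same form as the eigenvector overlap of a spiked Wigner matrix (Benaych-Georges and Nadakuditi, 2011).

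Section 2 sets up the Bayesian problem and states the main theorem. Section 3 proves the inequality for traces, and Section 4 applies it below the threshold. Section 5 gives the algorithm, and Section 6 treats examples, including scenes with an unknown number of targets.

## 2. Bayesian approach to pose estimation and recognition

Call a random real symmetric matrix \(A\) *standard* if it is centered Gaussian with

\[
E\,A_{ab}A_{cd}=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}. \tag{3}
\]

This is the standard Gaussian law for the inner product \(\frac12\operatorname{tr}AB\). In (1), the \(T_j\) and \(Z_j\) are independent standard matrices of sizes \(n\) and \(r\), respectively. The signal-to-noise ratio of channel \(j\) is \(\rho_j^2/(1-\rho_j^2)\).

The pose \(s\) has the Haar prior on \(\mathrm{SO}(n)\). The sensor applies the orthographic projection \(\Pi=[I_r\ \ 0]\), and the *viewing frame* is \(U=\Pi s\). The observer knows \(T\), \(Y\) and the \(\rho_j\). The data depend on \(s\) only through \(\pm U\), so we score an \(r\times n\) estimate \(\hat X\) by

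\[
\operatorname{cor}^2(\hat X,U)=\frac{\langle\hat X,U\rangle^2}{r\,\|\hat X\|^2}.
\]

Here \(\langle X,X'\rangle=\operatorname{tr}X^TX'\), the norm is the Frobenius norm, and the score of \(\hat X=0\) is zero.

Let \(P_U\) be the law of \((T,Y)\) given \(U\), and let \(P\) be its average over the prior. Let \(Q\) be the law under which \(T\) and \(Y\) are independent lists of standard matrices. This is the law of the data when the image comes from a different, independent template. *Recognition* is the problem of testing \(P\) against \(Q\).

**Theorem 2.** *Fix \(m\) and \(\rho_1,\dots,\rho_m\in(0,1)\), and let \(n\to\infty\) with \(r/n\to\alpha\in(0,1]\). Define \(\Lambda\) by (2).*

1. *If \(\Lambda<1\), there is a constant \(K\), independent of \(n\), with the following properties. First, \(E_Q(dP/dQ)^2\le K\). Second, the two error probabilities of any test add up to at least \(1/(2K)\). Third, every estimator satisfies*
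\[
E\operatorname{cor}^2(\hat X,U)\le K/n .
\]

2. *If \(\Lambda>1\), the randomized Algorithm 1 uses \(O(n^3\log^2n)\) arithmetic operations, and its output satisfies*
\[
\operatorname{cor}^2(\hat X,U)\longrightarrow 1-1/\Lambda
\]
*in \(P_U\)-probability, uniformly in \(U\). It declares the template present with \(P_U\)-probability tending to one. Its false alarm probability under \(Q\) decays faster than every power of \(n\). This part also holds if some or all \(\rho_j\) equal one.*

Throughout, \(\lambda=\sum_j\rho_j^2\), and \(K\) denotes a constant that may change from line to line.

## 3. Traces of a projected rotation

Let \(C\) be the upper left \(r\times r\) corner of a Haar element of \(\mathrm O(n)\). For a power series \(f(z)=\sum_{k\ge1}t_kz^k\), put

\[
\|f\|_D^2=\sum_k k|t_k|^2,\qquad \|f\|_*=\sum_k k^3|t_k|.
\]

The series \(f,g,h\) in this section all vanish at the origin.

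**Theorem 3.** *For each \(\theta\in(0,1)\) there is a constant \(K\) such that, for all \(n\ge2\), \(1\le r\le n\), and all \(f\) with real coefficients and \(\|f\|_D<\infty\),*

\[
\log E\exp\{\operatorname{tr}f(\theta C)\}\le\frac12\Big(\frac rn+\frac{K\log n}{n^{1/3}}\Big)\|f\|_D^2+K. \tag{4}
\]

The constant \(r/n\) is the variance of \(\operatorname{tr}C\). General concentration inequalities give (4) with a larger constant, which would not locate the threshold.

We first study the corner \(\tilde C\) of a Haar element \(V\) of \(\mathrm U(n)\). For a polynomial \(h\), define

\[
\Phi(h)=\log E\,\big|\exp\{\operatorname{tr}h(\tilde C)\}\big|^2 .
\]

Expand \(\exp\{\operatorname{tr}h\}=\sum_\nu a_\nu s_\nu\) in Schur functions, over partitions \(\nu\) with at most \(r\) rows. Results 1 and 2 of Appendix A give

\[
e^{\Phi(h)}=\sum_\nu|a_\nu|^2\omega_\nu,\qquad \omega_\nu=\prod_{(i,j)\in\nu}\frac{r+j-i}{n+j-i}\le1, \tag{5}
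\]

and hence

\[
\Phi(h)\le\|h\|_D^2. \tag{6}
\]

For \(r=n\), this is the upper bound in the strong Szegő theorem. For \(r=n=1\), it is the Lebedev–Milin inequality \(\|e^h\|_{H^2}^2\le\exp\|h\|_D^2\). We need to gain the factor \(r/n\) in (6), as Burbea (1987) did in the case \(r=1\). The next two lemmas do this for large and for small \(h\), respectively.

**Lemma 1.** *For every polynomial \(h\),*

\[
\Phi(h)\le\frac{r+1}{n}\|h\|_D^2+r\log n .
\]

**Proof.** By (6), we may assume \(r<n\). For real \(\beta\ge1\), let \(E_\beta\) denote expectation for \(r\) points in the unit disc with density proportional to

\[
\prod_{i<j}|z_i-z_j|^2\prod_i(1-|z_i|^2)^{\beta-1}. \tag{7}
\]

For integer \(\beta\), these are the eigenvalues of the \(r\times r\) corner of a Haar element of \(\mathrm U(r+\beta)\) (Result 4). Put \(g=h/n\) and

\[
\Psi(\beta)=\log E_\beta\prod_i\big|e^{(r+\beta)g(z_i)}\big|^2 .
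\]

Then \(\Psi(n-r)=\Phi(h)\). Applying (6) to \(\mathrm U(r+1)\) gives \(\Psi(1)\le(r+1)^2\|g\|_D^2\).

Let \(\mu_0\) be the intensity measure of the points under (7). Let \(\mu\) be their intensity measure after tilting by the product in \(\Psi(\beta)\). Both have mass \(r\). With

\[
w(z)=|e^{g(z)}|^2(1-|z|^2)\exp\{-\|g\|_D^2\},
\]

differentiation gives

\[
\Psi'(\beta)=r\|g\|_D^2+\int\log w\,d\mu-\int\log(1-|z|^2)\,d\mu_0. \tag{8}
\]

We bound the first integral using a pointwise bound on \(\mu\). Consider the Hilbert space of holomorphic functions that are square integrable for \(\beta\pi^{-1}(1-|z|^2)^{\beta-1}dA\). Its reproducing kernel on the diagonal is \((1-|z|^2)^{-\beta-1}\). The tilted points form a determinantal process. Its kernel is the projection onto the span of \(e^{(r+\beta)g}z^j\), \(0\le j<r\), which is a subspace of this Hilbert space. The kernel of a subspace is smaller on the diagonal, so

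\[
\mu\le\beta\tau .
\]

By the Lebedev–Milin inequality, Theorem 1 applies to \(F=\exp\{g-\|g\|_D^2/2\}\). It shows that the decreasing rearrangement of \(w\) with respect to \(\tau\) is at most \(1/(1+x)\) at \(x\). Among measures of mass \(r\) bounded by \(\beta\tau\), the integral of \(\log w\) is largest when the mass sits where \(w\) is largest. Therefore

\[
\int\log w\,d\mu\le-\beta\int_0^{r/\beta}\log(1+x)\,dx\le-\sum_{j=0}^{r-1}\log(1+j/\beta). \tag{9}
\]

For the second integral, use the orthogonality of the monomials. The image of \(\mu_0\) under \(z\mapsto|z|^2\) is the sum of the laws \(\mathrm{Beta}(j+1,\beta)\), \(0\le j<r\). Hence

\[
-\int\log(1-|z|^2)\,d\mu_0=\sum_{j=0}^{r-1}\sum_{i=0}^{j}\frac1{\beta+i}\le\frac r\beta+\sum_{j=0}^{r-1}\log(1+j/\beta). \tag{10}
\]

The logarithmic sums in (9) and (10) cancel, leaving \(\Psi'(\beta)\le r\|g\|_D^2+r/\beta\). Integrating from \(1\) to \(n-r\) gives

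\[
\Phi(h)\le(rn+r+1)\|g\|_D^2+r\log n .
\]

Since \(r+1\le n\), the lemma follows. □

**Lemma 2.** *There is an absolute constant \(K\) such that, for every polynomial \(h\),*

\[
\Phi(h)\le\frac rn\|h\|_D^2+\frac Kn(1+\|h\|_*)^3 .
\]

**Proof.** Write \(h=\sum t_kz^k\), and put

\[
A=\Pi^T\Pi V,\qquad p_k=\operatorname{tr}A^k=\operatorname{tr}\tilde C^k,\qquad p_{j,k}=\operatorname{tr}A^j(A^*)^k,\qquad H=\sum_kt_kp_k .
\]

As functions of \(V\), \(p_k\) and \(p_{j,k}\) have Lipschitz constants at most \(k\sqrt n\) and \((j+k)\sqrt n\). Invariance under \(V\mapsto e^{i\phi}V\) shows that \(p_k\), and \(p_{j,k}\) for \(j\ne k\), have mean zero. By Result 5, there is an absolute \(\delta>0\) such that \(E\exp(\delta|\xi|^2)\le2\) whenever \(\xi=p_k/k\), or \(\xi=p_{j,k}/(j+k)\) with \(j\ne k\). The same result shows that the convex function \(\psi(x)=\Phi(xh)\) satisfies \(0\le\psi(x)\le Kx^2\|h\|_*^2\).

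For \(x\in[0,1]\), let \(E_x\) denote expectation under Haar measure tilted by \(e^{x(H+\bar H)}\). The relative entropy of the tilted measure is

\[
x\psi'(x)-\psi(x)\le\psi(2x)\le K\|h\|_*^2 .
\]

The entropy inequality therefore gives

\[
E_x|\xi|^2\le K(1+\|h\|_*)^2 \tag{11}
\]

for each of the variables \(\xi\) above.

Let \(\Delta\) be the Laplacian on \(\mathrm U(n)\), and let \(\Gamma\) be the bilinear product of gradients. Result 6 gives

\[
\Delta p_j=-jnp_j-j\sum_{i=1}^{j-1}p_ip_{j-i},\qquad\Gamma(p_j,p_k)=-jk\,p_{j+k},\qquad\Gamma(p_j,\bar p_k)=jk\,p_{j,k}.
\]

Integration by parts gives \(E_x[\Delta p_j+x\Gamma(p_j,H+\bar H)]=0\), that is,

\[
nE_xp_j=x\sum_kk\bar t_kE_xp_{j,k}-x\sum_kkt_kE_xp_{j+k}-\sum_{i=1}^{j-1}E_xp_ip_{j-i}.
\]

Multiply by \(t_j\) and sum over \(j\). Since \(A^k\) is a contraction of rank at most \(r\), we have \(0\le p_{k,k}\le r\). All other terms are bounded by (11) and the Cauchy–Schwarz inequality. We obtain

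\[
n\operatorname{Re}E_xH\le xr\|h\|_D^2+K(1+\|h\|_*)^3 .
\]

Now integrate \(\psi'(x)=2\operatorname{Re}E_xH\) over \([0,1]\). □

**Proof of Theorem 3.** By truncation and Fatou's lemma, we may assume that \(f\) is a polynomial. Put \(h(z)=f(\sqrt\theta\,z)\). Then \(\|h\|_D\le\|f\|_D\) and \(\|h\|_*\le K\|f\|_D\). Use Lemma 2 if \(\|f\|_D\le n^{2/3}\), and Lemma 1 otherwise. In both cases,

\[
\Phi(h)\le\Big(\frac rn+\frac{K\log n}{n^{1/3}}\Big)\|f\|_D^2+K. \tag{12}
\]

To return to the orthogonal group, use Result 3. It says that \(Es_\nu(C)=0\) unless \(\nu=2\kappa\) has even rows, and that

\[
Es_{2\kappa}(C)=\prod_{(i,j)\in\kappa}\frac{r+2j-1-i}{n+2j-1-i}.
\]

These are the factors of \(\omega_{2\kappa}\) in the odd columns. Each is positive and at most the factor immediately to its right, so \(0\le Es_{2\kappa}(C)\le\sqrt{\omega_{2\kappa}}\). By (5) and the Cauchy–Schwarz inequality,

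\[
E\exp\{\operatorname{tr}f(\theta C)\}=\sum_\kappa\theta^{|\kappa|}a_{2\kappa}Es_{2\kappa}(C)\le\Big(\sum_\kappa\theta^{2|\kappa|}\Big)^{1/2}e^{\Phi(h)/2}.
\]

The last sum is at most \(\prod_{k\ge1}(1-\theta^{2k})^{-1}<\infty\). Together with (12), this proves (4). □

## 4. The posterior below the threshold

**Proof of Theorem 2, part 1.** Let \(L_U=dP_U/dQ\), so that \(L=dP/dQ\) is the prior average of \(L_U\). Take two independent frames \(U,U'\), and put \(C=UU'^T\) and \(p_k=\operatorname{tr}C^k\). This \(C\) is a corner of a Haar element of \(\mathrm{SO}(n)\). Passing to \(\mathrm O(n)\) costs at most a factor two in the expectation of a nonnegative function.

We first compute \(E_QL_UL_{U'}\). Let \(\mathcal A_U\) be the map \(B\mapsto UBU^T\) on symmetric matrices. In channel \(j\), the likelihood ratio is the kernel of the conditional expectation operator from functions of \(T_j\) to functions of \(Y_j\). By Mehler's formula, this operator acts on Hermite polynomials of degree \(d\) as the \(d\)th symmetric power of \(\rho_j\mathcal A_U\). Therefore

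\[
E_QL_UL_{U'}=\prod_j\sum_{d\ge0}\rho_j^{2d}\operatorname{tr}\operatorname{Sym}^d(\mathcal A_U\mathcal A_{U'}^*)=\prod_j\det(I-\rho_j^2\mathcal A_U\mathcal A_{U'}^*)^{-1}.
\]

The map \(\mathcal A_U\mathcal A_{U'}^*\) is \(B\mapsto CBC^T\). Its eigenvalues are the products \(z_az_b\), \(a\le b\), of eigenvalues of \(C\). With \(\lambda_k=\sum_j\rho_j^{2k}\), it follows that

\[
E_QL_UL_{U'}=\mathcal K(C):=\exp\Big\{\sum_{k\ge1}\frac{\lambda_k}{2k}\big(p_k^2+p_{2k}\big)\Big\}. \tag{13}
\]

We claim that

\[
\sup_nE\,(1+p_1^2)\,\mathcal K(C)<\infty. \tag{14}
\]

Each of these expectations is finite, since \(\rho_j<1\), so it is enough to consider large \(n\). As \(\Lambda<1\), we can choose \(\theta\in(\max_j\rho_j,1)\) and \(\varepsilon>0\) with \((\alpha+\varepsilon)(\lambda+\varepsilon)<\theta^2\). Set \(\lambda_1'=\lambda+\varepsilon\) and \(\lambda_k'=\lambda_k\) for \(k\ge2\). Set \(b_{2k}=\lambda_k/\sqrt{2k}\), and \(b_k=0\) for odd \(k\). For independent standard normal variables \(\xi_k\), define

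\[
f_\xi(z)=\sum_{k\ge1}\frac{\sqrt{\lambda_k'}\,\xi_k+b_k}{\theta^k\sqrt k}\,z^k .
\]

The \(p_k\) are real, and \(1+p_1^2\le Ke^{\varepsilon p_1^2/2}\). Gaussian integration in (13) therefore gives

\[
(1+p_1^2)\,\mathcal K(C)\le K\,E_\xi\exp\{\operatorname{tr}f_\xi(\theta C)\}.
\]

By Theorem 3, the expectation in (14) is, for large \(n\), at most a constant times

\[
E_\xi\exp\Big\{\frac{\alpha+\varepsilon}2\|f_\xi\|_D^2\Big\}=\prod_{k\ge1}(1-\eta_k)^{-1/2}\exp\Big\{\frac{(\alpha+\varepsilon)\theta^{-2k}b_k^2}{2(1-\eta_k)}\Big\},
\]

where \(\eta_k=(\alpha+\varepsilon)\theta^{-2k}\lambda_k'\). We have \(\eta_k\le\eta_1<1\). Both \(\eta_k\) and \(\theta^{-2k}b_k^2\) decay geometrically, because \(\theta>\max_j\rho_j\). The product is thus finite, which proves (14).

The first assertion follows from \(E_QL^2=E\,\mathcal K(C)\). For the second, the smallest sum of error probabilities is \(E_Q\min(L,1)\). The Cauchy–Schwarz and Hölder inequalities give

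\[
E_Q\min(L,1)\ge\tfrac12\big(E_Q\sqrt L\big)^2\ge\frac1{2E_QL^2}.
\]

For the third, normalize the estimator so that \(\|\hat X\|=1\), and let \(M\) be the prior average of \(L_U\,U\otimes U\). Since \(\langle U,U'\rangle=p_1\),

\[
E\operatorname{cor}^2(\hat X,U)=\frac1rE_Q\langle\hat X\otimes\hat X,M\rangle\le\frac1r\big(E_Q\|M\|^2\big)^{1/2}=\frac1r\big(E\,p_1^2\,\mathcal K(C)\big)^{1/2}.
\]

By (14), this is at most \(K/n\). □

## 5. Estimation algorithm

Let \(A=(A_1,\dots,A_m)\) be a list of symmetric matrices of common size \(\dim A\), and let \(w=(w_1,\dots,w_\ell)\) be a word in \(\{1,\dots,m\}\). In the product \(A_{w_1}\cdots A_{w_\ell}\), select disjoint pairs of neighboring factors with equal subscripts, and replace each selected pair by the scalar \(-\dim A\). The *Wick product* \(W_w(A)\) is the sum over all selections, including the empty one. For example, \(W_{(j,j)}(T)=T_j^2-nI\).

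Take \(\ell=\lceil\log^2n\rceil\), and define a linear operator on \(r\times n\) matrices by

\[
R(X)=(\lambda r)^{-\ell}\sum_{w\in\{1,\dots,m\}^\ell}\rho_{w_1}\cdots\rho_{w_\ell}\,W_w(Y)\,X\,W_w(T)^T. \tag{15}
\]

Transposing \(W_w\) reverses \(w\), so \(R\) is symmetric.

The sum in (15) can be evaluated by iteration. Let \(B_j(A)\) be the block matrix, with blocks indexed by \(0,\dots,m\), whose only nonzero blocks are

\[
B_j(A)_{00}=A_j,\qquad B_j(A)_{0j}=-(\dim A)I,\qquad B_j(A)_{j0}=I .
\]

Then \(W_w(A)\) is the \((0,0)\) block of \(B_{w_1}(A)\cdots B_{w_\ell}(A)\).

**Algorithm 1.**

1. Generate an \(r\times n\) matrix \(G\) of independent standard normal entries. Let \(\mathbf X\) be the block matrix with \(G\) in position \((0,0)\) and zeros elsewhere.
2. Repeat \(\ell\) times: \(\mathbf X\leftarrow(\lambda r)^{-1}\sum_j\rho_jB_j(Y)\,\mathbf X\,B_j(T)^T\).
3. Output the \((0,0)\) block, which is \(\hat X=R(G)\). Declare the template present if \(\|\hat X\|>1/n\).

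For fixed \(m\), this takes \(O(n^3\ell)\) operations. Its analysis rests on the following moment computation, proved in Appendix B. We write \(\operatorname{Tr}\) for the trace of an operator on \(r\times n\) matrices.

**Lemma 3.** *Suppose that \(\Lambda>1\) and \(\rho_j\in(0,1]\). Put \(c=\Lambda/(\Lambda-1)\) and \(u=U/\sqrt r\).*

1. *Under \(P_U\), \(\langle u,R^qu\rangle\to c^{q-1}\) in mean square for \(q=1,2,3\), and \(E\operatorname{Tr}R^2\to c^2\).*
2. *Under \(Q\), \(E\operatorname{Tr}R^2\le\exp(-\delta\log^2n)\) for some \(\delta>0\) and all large \(n\).*

**Proof of Theorem 2, part 2.** Replacing \(T_j\) by \(sT_js^T\) and \(X\) by \(Xs^T\) reduces every pose to the case \(U=\Pi\). All limits are therefore uniform in \(U\).

Let \(e_1\) be the largest eigenvalue of \(R\), with unit eigenvector \(v\). Since \(\langle u,R^3u\rangle\le e_1\langle u,R^2u\rangle\), Lemma 3 gives \(e_1\ge c-o(1)\) in probability. Hence the bounded variable \((c^2-\operatorname{Tr}R^2)_+\) tends to zero in mean. As \(E\operatorname{Tr}R^2\to c^2\), it follows that \(\operatorname{Tr}R^2\to c^2\) in mean.

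Thus, in probability, \(e_1\to c\) and the sum of squares of all other eigenvalues tends to zero. Equivalently,

\[
\|R-c\,v\otimes v\|_{\mathrm{HS}}\longrightarrow0. \tag{16}
\]

Combining (16) with \(\langle u,Ru\rangle\to1\) gives \(\langle u,v\rangle^2\to1/c=1-1/\Lambda\).

The matrix \(G\) is independent of \(R\), so (16) also gives \(\|\hat X-c\langle v,G\rangle v\|\to0\) in probability. The coefficient \(\langle v,G\rangle\) is standard normal. This proves the limit of the correlation, and shows that \(\|\hat X\|>1/n\) with probability tending to one. Under \(Q\), Markov's inequality bounds the false alarm probability by \(n^2E\operatorname{Tr}R^2\le n^2\exp(-\delta\log^2n)\). □

The output can be turned into a rotation. Define the normalized Hilbert–Schmidt bound by

\[
\mathrm{HSB}_n=\inf_{\hat s}\frac1{2r}\,E\min_\pm\|\Pi\hat s\mp U\|^2=1-\sup_{\hat s}\frac1rE\,|\langle\Pi\hat s,U\rangle|,
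\]

where \(\hat s\) ranges over estimators with values in \(\mathrm{SO}(n)\). A blind guess has risk \(1-o(1)\).

**Corollary 1.** *In the setting of Theorem 2, \(\mathrm{HSB}_n\to1\) if \(\Lambda<1\). If \(\Lambda>1\), Algorithm 1 followed by one singular value decomposition yields a rotation with risk at most \(\Lambda^{-1/2}+o(1)\).*

**Proof.** The first statement follows from part 1 of Theorem 2.

For the second, rescale \(\hat X\) to have squared norm \((1-1/\Lambda)r\). For the appropriate sign of \(U\), we then have \(\|\hat X-U\|^2/r\to1/\Lambda\). Replace each singular value of \(\hat X\) by its minimum with one, obtaining \(X'=\sum_{i\le r}d_ix_iy_i^T\). This is the projection onto the convex set of contractions, which contains \(\pm U\). Hence \(\|X'-U\|\le\|\hat X-U\|\), and

\[
\langle X',U\rangle/r\ge1-\|X'-U\|/\sqrt r\ge1-\Lambda^{-1/2}-o(1)
\]

in probability. Draw independent signs \(\epsilon_i\) with means \(d_i\), and put \(\hat U=\sum\epsilon_ix_iy_i^T\). Its rows are orthonormal. Conditionally, \(\langle\hat U,U\rangle\) has mean \(\langle X',U\rangle\) and variance at most \(r\). Complete \(\hat U\) to a rotation. If \(r=n\), this may require changing one sign, which alters the inner product by at most two. □

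## 6. Examples

Suppose that all channels have noise variance \(\sigma^2>0\) relative to the template, so that \(\rho_j^2=1/(1+\sigma^2)\). The threshold is then

\[
\sigma^2=\alpha m-1 .
\]

If \(\alpha m\le1\), the pose is lost at every positive noise level. This includes a single quadratic form seen without projection. Two forms seen without projection tolerate any noise weaker than the signal.

The failure below the threshold is not caused by a small mutual information. The mutual information between \(U\) and the data is \(\mathrm{KL}(P_U\|Q)-\mathrm{KL}(P\|Q)\). By part 1 of Theorem 2, it equals

\[
\frac{r(r+1)}4\sum_j\log\frac1{1-\rho_j^2}-O(1).
\]

The image thus carries information of order \(n^2\) about the frame, yet no estimate is asymptotically correlated with it.

Conversely, the algorithm does not need as many equations as unknowns. Take noiseless data with \(1/m<\alpha<2/(m+1)\). The \(mr(r+1)/2\) observed numbers are fewer than the \(nr-r(r+1)/2\) parameters of \(U\). The limiting squared correlation is nevertheless \(1-1/(\alpha m)>0\).

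Finally, consider a scene with an unknown number of targets whose images add, as in Srivastava et al. (2002). Let \(T^1,T^2,\dots\) be a library of independent templates, of size at most polynomial in \(n\). An unknown set \(S\) of \(k\ge1\) of them appears, with arbitrary deterministic frames \(U_i\). We observe

\[
\tilde Y_j=\sum_{i\in S}U_iT_j^iU_i^T+\sigma Z_j,\qquad j=1,\dots,m,
\]

where \(\sigma\ge0\) is known.

**Corollary 2.** *Suppose that \(k\), \(m\) and \(\sigma\) are fixed and \(k+\sigma^2<\alpha m\). Then a polynomial-time algorithm finds \(k\) and \(S\) with probability tending to one. It estimates each \(U_i\), \(i\in S\), with limiting squared correlation \(1-(k+\sigma^2)/(\alpha m)\).*

**Proof.** The matrices \(Y_j=\tilde Y_j/\sqrt{k+\sigma^2}\) are standard. Hence rounding \(r^{-2}\operatorname{tr}\tilde Y_1^2-\sigma^2\) gives \(k\) with probability tending to one. For \(i\in S\), the other targets act as independent Gaussian noise, so \((T^i,Y)\) has law \(P_{U_i}\) with \(\rho_j^2=1/(k+\sigma^2)\). For \(i\notin S\), it has law \(Q\). Run Algorithm 1 on each template and take a union bound. □

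## 7. Conclusion

For Gaussian quadratic templates in high dimension, observed in positive noise, pose estimation and reliable recognition become possible at the same point, \(\alpha\sum_j\rho_j^2=1\). Above that point, both can be carried out in nearly cubic time.

Several questions remain open. We have not treated the critical case \(\Lambda=1\), or non-Gaussian templates. We do not claim that \(1-1/\Lambda\) is the best possible correlation, or that the condition of Corollary 2 is necessary for \(k\ge2\). We also do not know whether a jump–diffusion sampler finds the pose in polynomial time throughout the range \(\Lambda>1\).

## Appendix A. Integration on the orthogonal and unitary groups

Section 3 uses the following known results. Here \(s_\nu(Z)\) is the Schur function of the eigenvalues of \(Z\), and \((i,j)\in\nu\) is the cell in row \(i\) and column \(j\).

1. *Cauchy identity* (Macdonald, 1995, Section I.4). Let \(h=\sum t_kz^k\) be a polynomial. Let \(a_\nu\) be the value of \(s_\nu\) when the \(k\)th power sum is set equal to \(kt_k\). Then \(\exp\{\operatorname{tr}h(Z)\}=\sum_\nu a_\nu s_\nu(Z)\) and \(\sum_\nu|a_\nu|^2=\exp\|h\|_D^2\), with sums over all partitions. Grouped by degree, the first series converges uniformly on bounded sets. For \(r\times r\) matrices, its terms with more than \(r\) rows vanish.

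2. *Schur orthogonality.* For partitions with at most \(r\) rows, \(E\,s_\nu(\tilde C)\overline{s_{\nu'}(\tilde C)}=\delta_{\nu\nu'}\,s_\nu(I_r)/s_\nu(I_n)\). By the hook–content formula, this ratio is \(\omega_\nu\).

3. *Zonal integral* (Macdonald, 1995, Sections VII.2–3). The average of \(s_\nu(XO)\) over \(O\in\mathrm O(n)\) vanishes unless \(\nu=2\kappa\). In that case it is \(Z_\kappa(X^TX)/Z_\kappa(I_n)\), where the zonal polynomial satisfies \(Z_\kappa(I_n)=\prod_{(i,j)\in\kappa}(n+2j-1-i)\). We take \(X=\Pi^T\Pi\).

4. *Truncations* (Życzkowski and Sommers, 2000). For an integer \(\beta\ge1\), the eigenvalues of the \(r\times r\) corner of a Haar element of \(\mathrm U(r+\beta)\) have density proportional to (7).

5. *Concentration* (Meckes, 2019, Chapter 5). If a real function \(\phi\) on \(\mathrm U(n)\) is \(b\)-Lipschitz in the Frobenius norm, then \(\log Ee^{\phi-E\phi}\le Kb^2/n\), with \(K\) absolute.

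6. *Casimir identities.* As \(X\) runs over a Frobenius-orthonormal basis of the skew-Hermitian matrices, \(\sum_XXBX=-(\operatorname{tr}B)I\) and \(\sum_X\operatorname{tr}(BX)\operatorname{tr}(B'X)=-\operatorname{tr}BB'\). The Laplacian is the sum of the second derivatives along the curves \(Ve^{tX}\).

## Appendix B. Proof of Lemma 3

We may take \(U=\Pi\). We compute the expectations of three quantities, with \(q\le3\):

\[
\text{(a)}\ \langle u,R^qu\rangle,\qquad\text{(b)}\ \langle u,R^qu\rangle^2,\qquad\text{(c)}\ \operatorname{Tr}R^2 .
\]

Put \(\Lambda_n=\lambda r/n\), and take \(n\) large enough that \(\Lambda_n\ge(1+\Lambda)/2\). Note that \(\lambda>1\).

**(i) Ladders.** Expand (15), ignoring at first the deletions in the Wick products. Draw the factors \(Y\) as letters on an upper rail and the factors \(T\) as letters on a lower rail. A *rung* joins the two letters in the same position. They carry the same channel subscript \(j\), and the rung has weight \(\rho_j\).

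Each letter has two index slots. A *link* joins two slots that share a summation index, so neighbors on a rail are linked. In (a), the two rails are also linked to each other at both ends, through \(U\). We call this an open ladder. Case (b) consists of two open ladders. In (c), each rail is closed into a ring.

A link inside one Wick product is *inner*. A place where consecutive Wick products meet is a *junction*, and it has one link on each rail. Let \(N\le6\ell\) be the number of rungs, \(a\) the number of open ladders, and \(J\) the number of junctions. In the three cases,

\[
(a,J)=(1,\,q-1),\qquad(2,\,2q-2),\qquad(0,\,2).
\]

There are \(2N\) links, of which at most 12 are not inner. The normalizing factor is \(r^{-a}(\lambda r)^{-N}\).

**(ii) Contractions.** By Wick's formula and (3), the expectation is a sum over *contractions*. A contraction pairs the letters and, within each pair, matches the slots in one of two ways. A *mixed* pair, consisting of a \(Y\) and a \(T\), has an extra factor \(\rho_j\) under \(P_U\). Under \(Q\) it has the factor zero.

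Links and matched slots form closed *loops*. The length of a loop is its number of links. Summing over the index of a loop gives \(r\) if the loop meets a letter \(Y\), and \(n\) otherwise. Let \(F\) be the number of loops, and \(F_T\) the number that meet no \(Y\).

Rungs and pairs form closed *cycles*. A cycle with \(k\) rungs and \(x\) mixed pairs contributes \(\sum_j\rho_j^{k+x}\).

Now restore the deletions. An inner link is a loop of length one exactly when its two letters are paired with the two slots of that link matched. This forces equal subscripts and replaces the two letters by \(r\) or \(n\) times the identity. That is the negative of a deletion in \(W_w\). By inclusion–exclusion, the Wick products therefore leave exactly the *admissible* contractions: those in which no inner link is a loop of length one.

**(iii) The weight of a contraction.** Call a rung *intact* if its two letters are paired with each other, and *broken* otherwise. Let \(d\) be the number of broken rungs.

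An intact rung is a cycle contributing \(\lambda\). Every other cycle has at least two rungs and contributes at most \(\lambda\). So the cycles together contribute at most \(\lambda^{N-d/2}\).

There are at most \(d/2\) pairs consisting of two letters \(T\), so the loops counted by \(F_T\) have total length at most \(d\). At most 12 loops have length one. Hence \(F_T\le d/2+6\), and the normalized weight of an admissible contraction is at most

\[
\lambda^{-d/2}(n/r)^{F_T}\,r^{F-N-a}\le K\Lambda_n^{-d/2}\,r^{F-N-a}. \tag{B.1}
\]

**(iv) Negligible contractions.** Let \(e\) be the sum of \((\text{length}-2)\) over the loops of length at least three. The lengths of all loops add up to \(2N\), so

\[
F\le N+6-e/2 .
\]

At most \(3e+12\) links lie outside loops of length two. Mark these links, and mark one link in each of the at most two matrix traces.

The marked links and the partners of their slots determine the contraction. To see this, go around a trace from a marked link. The partner of one slot of a letter determines the partner of its other slot. An unmarked link lies on a loop of length two, so the partners of its two slots are linked, and one determines the other. The number of admissible contractions with a given \(e\) is therefore at most \((4N)^{9e+42}\).

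Recall that \(N=O(\log^2n)\). By (B.1), the contractions with \(d\ge\ell/2\) contribute at most

\[
K\Lambda_n^{-\ell/4}\sum_{e\ge0}(4N)^{9e+42}\,r^{6-e/2}\le\exp(-\delta\log^2n).
\]

Under \(Q\), every contributing contraction has \(d=N\). This proves part 2 of the lemma.

The contractions with \(F<N+a\) contribute at most

\[
K\sum_{e\ge0}(4N)^{9e+42}\min\big(r^{-1},\,r^{6-e/2}\big)\longrightarrow0 .
\]

It remains to consider those with \(d<\ell/2\) and \(F\ge N+a\).

**(v) Reduction to noncrossing pairings.** Regard each trace as a polygon whose sides are letters and whose corners are links. A contraction glues the sides to form a closed surface, and the loops are its vertices. Each component has Euler characteristic at most two. For a single polygon, equality holds exactly when the pairing is noncrossing and no gluing is twisted (see Lando and Zvonkin, 2004).

In case (a), this gives \(F\le N+1\), with equality exactly for untwisted noncrossing pairings. In case (b), a contraction joining the two ladders has \(F\le N\). So the ladders must be contracted separately, each as in (a).

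In case (c), glue the two rings along one intact rung, producing a single polygon with \(2N-2\) sides. Then \(F\le N\), and equality requires the remaining pairing to be untwisted and noncrossing. One of the two ways of gluing the first rung makes any two other intact rungs cross. This is excluded, since more than three rungs are intact. The other way produces an open ladder.

**(vi) The leading contractions.** Consider an admissible, untwisted, noncrossing contraction of an open ladder, and take a maximal run of broken rungs. Its letters are paired among themselves. The run has fewer than \(\ell/2\) rungs, so it straddles at most one junction.

A pair within one rail encloses only pairs within that rail. An innermost such pair consists of neighbors and creates a loop of length one, so it must lie at the junction. The pairs within a rail are therefore nested about the junction and occupy some number \(b\) of positions on each side. This number is the same for both rails, since mixed pairs use equally many letters from each.

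Any remaining letters of the run form noncrossing mixed pairs. These match equal positions and would be intact rungs, so there are none. The run thus consists of exactly \(2b\) rungs centered at a junction. Conversely, any choice of depths \(b_1,\dots,b_J\ge0\) with \(2\sum b_i<\ell/2\) defines exactly one admissible contraction with \(F=N+a\).

A junction of depth \(b\) replaces \(2b\) intact rungs by \(b\) cycles. Each of these has two rungs and no mixed pair, and contributes \(\lambda\). The junction also creates exactly \(b\) loops that meet no \(Y\). Its relative weight is therefore \(\lambda^{-b}(n/r)^b=\Lambda_n^{-b}\). Summing over the depths, the expectation tends to

\[
\Big(\sum_{b\ge0}\Lambda^{-b}\Big)^J=c^J .
\]

The three limits are \(c^{q-1}\), \(c^{2q-2}\) and \(c^2\). The first two give convergence in mean square, which proves part 1. □
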